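# Characterizing Spin Baths of Bounded Overlap with a Constant Number of Mid-Circuit Pauli Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden two-level defects give a quantum device a memory whose dimension can grow exponentially with its size. We show that such a device can nevertheless be learned in polynomial time. We consider an unknown Lindbladian built from $M$ Pauli strings, with Hamiltonian couplings to any number of independent two-level defects, each string being coupled to at most $r$ defects. The defects start every shot in the same unknown product state. The strings and the coupling graph are unknown, and we assume no locality, weak coupling, mixing or nondegeneracy. For fixed $r$, $\mathrm{poly}(M,T,1/\varepsilon)$ shots and polynomial classical time yield a physical model that predicts every controlled experiment of duration $T$ to error $\varepsilon$. Each shot uses ideal product Pauli preparations and measurements and is interrupted fewer than $16^r$ times. The degree of the polynomial is large and depends on $r$. The proof rests on a unique factorization theorem for two-level baths. Interruptions are necessary: with a single defect, learning even the free evolution in diamond norm can require exponentially many uninterrupted shots.

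---

A Lindbladian describes a device whose environment forgets instantly. Solid-state processors also couple to tunneling defects, charge fluctuators, nuclear spins and spectator qubits, which can retain information for a long time [1,2]. The standard description of this noise is a *spin bath*, a collection of independent two-level systems with their own dynamics. It is neither Markovian nor Gaussian, and the number of defects grows with the device. Can such a model be learned efficiently without being told where the defects are?

Without defects the problem is well understood. Following Refs. [3,4], Zhou and Gong [5] learn any sparse Lindbladian *in situ*, from product Pauli preparations, one uninterrupted evolution and product Pauli measurements. Chen and Yu [6] remove the sparsity assumption using global Clifford probes. Zhou and Gong close by asking whether their guarantee extends to weakly non-Markovian dynamics.

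Existing methods for noise with memory do not cover an extensive spin bath. General process tensor tomography has exponential cost [7]. Spectral methods [8,9] depend on a condition number and on the dimension of the memory, which is up to $4^m$ for $m$ defects. Noise spectroscopy estimates low-order polyspectra [10]. Likelihood fits of hidden qubits work on small devices but come without efficiency guarantees [11,12], and the identifiability theorem of Ref. [13] gives no sample bound. The closest many-body result is that of Montañà-López, Elben, Choi and Trivedi [14]. For Gaussian environments with known local couplings, they learn derivatives of the memory kernel and pseudomode parameters. They also observe that a mid-evolution gate exposes terms that are otherwise absent at second order.

We prove three results. First, spin baths of bounded overlap are learnable in polynomial time with a constant number of interruptions per shot. To our knowledge, this is the first such guarantee for an extensive, non-Gaussian environment of unknown structure with no weak-coupling assumption. Second, a two-level bath of any overlap decomposes into defects in only one way. Third, one hidden defect makes in-situ learning exponentially hard. Thus the in-situ guarantee of Ref. [5] fails for the smallest long-lived memory, while a few interruptions restore polynomial learnability for an exponentially large one.

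*Notations.—* As in Ref. [5], $E_a$ is the Hermitian $n$-qubit Pauli string with label $a=(x|z)\in\mathbb F_2^{2n}$, and

$$\mathcal L(\rho)=-i\sum_{s\neq0}h_s[E_s,\rho]+\sum_{u,v\ne0}A_{uv}\Big(E_u\rho E_v-\tfrac12\{E_vE_u,\rho\}\Big),\qquad A\succeq0 .$$

A *device* consists of the $n$ system qubits and $m$ hidden qubits, called defects, with joint generator

$$\mathcal G=\mathcal L+\sum_{j=1}^m\Big(\mathcal D_j-i\Big[\sum_{s\ne0}E_s\otimes B_{s,j},\ \cdot\ \Big]\Big).\tag{1}$$

Here $\mathcal D_j$ is any Lindbladian on defect $j$, and $B_{s,j}$ is a Hermitian operator on that defect. Every shot starts with the defects in the same state $\sigma=\bigotimes_j\sigma_j$, uncorrelated with the system. We count the initial mean field as part of $h_s$, so the defects are *centered*: $\operatorname{Tr}(\sigma_jB_{s,j})=0$.

The learner is promised the following and knows nothing else.

- **Sparsity.** All labels occurring in $h$, $A$ and $B$ lie in a set $S$ with $|S|\le M$.
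- **Overlap.** For each $s$, at most $r$ of the operators $B_{s,j}$ are nonzero.
- **Normalization.** $|h_s|$, $|A_{uv}|$, $\|B_{s,j}\|_\infty$ and $\|\mathcal D_j\|_\diamond$ are at most $1$.

A defect may couple to arbitrarily many strings of arbitrary weight, and the coupling graph may be connected. Uncoupled defects are irrelevant, so we take $m\le rM$.

A *window* prepares a product Pauli eigenstate, lets the device evolve, and ends with a product Pauli measurement. A shot with $k$ consecutive windows has $k-1$ *interruptions*, across which the defects keep their state. Preparations and measurements are ideal and instantaneous, and they act only on the system.

Predictions are judged on a much larger class. A *controlled experiment* starts from any state of the system and an ancilla. It alternates free evolutions with any finite number of channels on the system and ancilla. For two devices, $d_T$ is the supremum of the trace-norm difference of the outputs, defects traced out, over all such experiments of total duration at most $T$. This is a continuous-time version of the strategy distance [15].

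> **Algorithm 1: Spin-bath reconstruction**
>
> **Input:** $r,M,T,\varepsilon,\delta$. Set $K=16^r$.
>
> 1. *Structure.* List candidate strings from the flip patterns of $X$- and $Z$-basis shots with at most $K$ windows.
> 2. *Cumulants.* Estimate $\mathcal L$ and the bath cumulants of order at most $K$, and prune the list (Lemma 3).
> 3. *Local factorization.* On small sets of strings, fit $r$ defects to the cumulants that end at one chosen string (Lemma 6).
> 4. *Gluing.* Combine the local fits into one moment table per defect (Lemma 7).
> 5. *Realization.* Fit a physical defect to each table (Lemma 8).
>
> **Output:** A device of the form (1).

*The protocol and performance guarantee.—* The main result is the following.

**Theorem 1 (Learning a spin bath).** *Fix $r\ge1$, and let $M\ge2$, $T\ge1$ and $\varepsilon,\delta\in(0,1/2)$. For every device satisfying the three promises, Algorithm 1 uses*

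$$O_r\big((MT/\varepsilon)^{c_r}\log(1/\delta)\big),\qquad c_r=2^{O(r^3)},$$

*shots, each with at most $16^r$ windows and total duration at most $1$. With probability at least $1-\delta$, it outputs a device of the form (1), with at most $rM$ defects and $M^2$ strings, at distance $d_T\le\varepsilon$ from the true device. The number of classical arithmetic operations obeys the same bound times $O(n)$.*

The algorithm can separate the defects because the decomposition is unique. Call two defects *equivalent* if all their multi-time moments, defined in Eq. (S1), agree. Call a defect *trivial* if it is equivalent to an uncoupled one.

**Theorem 2 (Unique factorization).** *Suppose two devices of the form (1), with centered two-level defects and any overlap, satisfy $d_T=0$ for some $T>0$. Then they have the same $\mathcal L$, and their nontrivial defects can be matched in equivalent pairs.*

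For a Markovian device, the coefficient estimates of Ref. [5] give $e^{T\mathcal L}$ in diamond norm from polynomially many uninterrupted shots. One defect destroys this.

**Theorem 3 (Interruptions are necessary).** *For all large $n$, there is a family of normalized devices with one defect and $M=O(n^3)$, and a time $T=O(n)$, with the following property. Learning the system channel at time $T$ to diamond-norm error $1/25$, with probability $2/3$, requires $2^{\Omega(n)}$ uninterrupted shots. This holds with arbitrary evolution times, entangled inputs, ancillas and adaptivity.*

Theorem 1 learns the same family from $\mathrm{poly}(n)$ shots with at most $15$ interruptions each. The exponent $c_r$ is far from practical, and we have not optimized it. Some growth with $r$ is unavoidable for short shots: Proposition 1 shows that they require $\Omega_r(T^{2r})$ repetitions.

Stages 1 and 2 apply the measurement primitives of Ref. [5] window by window. Cumulants add over independent defects, so a cumulant ending at a string $s$ involves only the at most $r$ defects coupled to $s$. The difficulty is to split this sum, and to do so consistently across strings.

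Stage 3 relies on the following observation. If we formally tilt the bath by $e^{\lambda B_s}$, each defect contributes a factor $\rho_{00}+\rho_{11}e^{\lambda\Delta}$, where $\Delta$ is the level splitting of its coupling operator. Positivity places the zeros of this factor at odd multiples of $\pi/\Delta$ from the real axis. The closest zero therefore reveals the population ratio of a single defect. We show that this ratio, as a function of the defect's history, determines all its moments. The Łojasiewicz inequality turns this exact statement into a polynomial error bound. We apply it only in dimensions that depend on $r$, so the exponent does not grow with the device.

Stage 4 rounds the local answers so that gluing becomes an exact combinatorial problem. Errors therefore do not accumulate along the coupling graph. After Stage 5, each true defect and its estimate are close to a pair of exactly equivalent physical defects, and the prediction error grows only linearly in $T$.

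*Conclusions.—* A sparse device with a bounded-overlap bath of independent two-level defects can be learned from short product Pauli experiments with a constant number of interruptions. Without interruptions it cannot be learned efficiently. Theorem 3 uses a long-lived defect and says nothing about rapidly relaxing environments.

Two problems remain. One is to find a practical exponent. The other is to treat larger defects, for which Theorem 2 is false. A static field uniform on $\{0,\dots,5\}$ is a sum of independent fields uniform on $\{0,1\}$ and $\{0,2,4\}$, and also of fields uniform on $\{0,3\}$ and $\{0,1,2\}$.

---

# Supplementary Materials

## I. Learning a spin bath from dynamics

### A. Words, moments and cumulants

A defect is a tuple $\theta=(\sigma,\mathcal D,(B_s)_s)$. It is *normalized* if it is centered, $\|\mathcal D\|_\diamond\le1$, and $\|B_s\|_\infty\le1$ for all $s$. We use an idle letter $\circ$ and two letters $s^L,s^R$ for each string, acting on the defect by

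$$R_\circ=\mathcal D,\qquad R_{s^L}(X)=B_sX,\qquad R_{s^R}(X)=XB_s .$$

A *word over $Q$* uses $\circ$ and the letters of strings in $Q$. It *ends at $s$* if its last letter is $s^L$ or $s^R$. The *moment* of $w=w_1\cdots w_k$ is

$$f(w)=\operatorname{Tr}\big[R_{w_k}\cdots R_{w_1}\sigma\big].\tag{S1}$$

It vanishes if $w$ ends in $\circ$ or contains a string with $B_s=0$. For a centered defect it also vanishes when $k=1$.

A *path* $p=(w,x)$ is a word together with a vector $x\in\mathbb C^k$. Set

$$\rho(p)=e^{x_kR_{w_k}}\cdots e^{x_1R_{w_1}}\sigma,\qquad F(p)=\operatorname{Tr}\rho(p).$$

The function $F$ is the influence functional [16] at complex arguments. We have $f(w)=\partial_{x_1}\cdots\partial_{x_k}F|_{x=0}$, and we define the *cumulant*

$$\kappa(w)=\partial_{x_1}\cdots\partial_{x_k}\log F\big|_{x=0}=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}f(w|_P).\tag{S2}$$

The sum runs over set partitions of the $k$ positions. A repeated derivative in one variable is the same as repeating its letter. Hence every derivative of $F$ at the origin is a moment, and every derivative of $\log F$ is a cumulant.

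For a bath we use the same definitions with $R_\alpha=\sum_jR_{j,\alpha}$. Then $F=\prod_jF_j$ and $\kappa=\sum_j\kappa_j$. If $B_{s,j}=0$, then $F_j$ does not depend on the variables attached to $s$. Therefore

$$\kappa(ws^L)=\sum_{j:\,B_{s,j}\neq0}\kappa_j(ws^L).\tag{S3}$$

A *path function* is a function of paths that is entire in $x$ for each word and is unchanged by inserting steps with $x_i=0$. Polynomials in the entries of the $\rho_j(p)$ are path functions.

A path is *positive* if it consists of steps $(\circ,t)$ with $t\ge0$ and of pairs of steps $(s^L,x)(s^R,\bar x)$. Such a pair maps $X$ to $e^{xB_s}X(e^{xB_s})^\dagger$. On a positive path, therefore, $\rho_j(p)\succeq0$ and $F_j(p)>0$.

**Lemma 1 (Identities between path functions).** *(i) If a finite product of path functions vanishes identically, so does one factor. (ii) A path function that vanishes on all positive paths vanishes identically.*

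*Proof.* (i) Otherwise, choose for each factor a word on which it is not identically zero. On the concatenation of these words, all factors are nonzero entire functions, and so is their product.

(ii) Every word is a subword of one made of blocks $\circ$ and $s^Ls^R$. An entire function vanishing for all $t\ge0$ is zero. So is an entire function of two variables vanishing at all points $(x,\bar x)$. Apply this to one block at a time. ∎

### B. Three standard tools

**Fact A (Short words suffice).** Let linear maps $R_\alpha$ act on a space of dimension $D$. If a linear functional annihilates $R_{w_k}\cdots R_{w_1}v$ for all $0\le k\le D-1$, it does so for all $k$. Indeed, the span of these vectors grows strictly with the maximal length until it is invariant.

**Fact B (Barycentric spanners [17]).** A finite subset of a real $D$-dimensional space contains at most $D$ *anchors* such that every element is a combination of them with coefficients in $[-1,1]$. Take a basis of its span with maximal volume and apply Cramer's rule.

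**Fact C (Łojasiewicz inequality [18,19]).** Let $\mathcal X\subset\mathbb R^\nu$ be compact and semialgebraic. Let $\varphi,\psi\ge0$ be continuous semialgebraic functions on $\mathcal X$ such that $\varphi=0$ implies $\psi=0$. Then $\psi^N\le C\varphi$ for some $C$ and $N$. If $\mathcal X$ and the two graphs have quantifier-free descriptions by polynomials of degree at most $d$, with $d\ge2$, one may take $N\le(8d)^{2(\nu+7)}$.

### C. Short moments control long experiments

**Lemma 2 (Matching the defects matches the devices).** *There are absolute constants $C_0$ and $c_0\in(0,1]$ with the following property. Consider two devices on a common set of at most $M^2$ strings. Suppose each has $m$ centered defects with $\|B_{s,j}\|_\infty\le3$ and $\|\mathcal D_j\|_\diamond\le1$. If $|f_j(w)-f'_j(w)|\le\xi$ for all $j$ and all $|w|\le7$, then for $T\ge1$,*

$$d_T\le T\|\mathcal L-\mathcal L'\|_\diamond+C_0\,mM^2T\,\xi^{c_0}.$$

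*Proof.* Fix $j$. The pairs $(B_{s,j},B'_{s,j})$ lie in a real space of dimension $8$. Choose anchors by Fact B, padding with zero pairs to obtain eight.

Let $\mathcal X$ be the compact semialgebraic set of pairs of centered defects with eight couplings and the stated norm bounds. Let $\varphi$ be the largest difference of their moments of length at most $7$. By Fact A with $D=4+4$, the zero set of $\varphi$ consists of equivalent pairs. Apply Fact C with $\psi$ the distance to this zero set. It shows that our two defects, restricted to the anchors, are within $O(\xi^{c_0})$ of an equivalent pair.

Extend both members of that pair to all strings, using the same spanner coefficients. Moments are multilinear in the couplings, so the extensions are equivalent. Each state, generator and coupling has moved by $O(\xi^{c_0})$.

Doing this for every $j$ gives two physical baths with the same $F=\prod_jF_j$. Expand the propagators of a controlled experiment in power series and trace out the bath. The bath then enters only through its moments. So the two modified baths give identical outputs when they are combined with the same $\mathcal L$.

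Finally, Lindbladians satisfy $\|e^{t\mathcal G}-e^{t\tilde{\mathcal G}}\|_\diamond\le t\|\mathcal G-\tilde{\mathcal G}\|_\diamond$. Changing the joint generator and the bath state thus changes any output by at most $T\|\mathcal G-\tilde{\mathcal G}\|_\diamond+\sum_j\|\sigma_j-\tilde\sigma_j\|_1$. The triangle inequality gives the claim. ∎

## II. Structure and cumulant learning

Let $S^+=(S\cup(S+S))\setminus\{0\}$, so that $|S^+|\le M^2$. The promises give $\|\mathcal G\|_\diamond\le\Gamma:=7rM^2$. Recall that $K=16^r$.

We use two facts from Ref. [5].

- **Phase orthogonality.** The phases $\gamma_{a,b}(q)=2^{-n}\operatorname{Tr}(E_{q+a+b}E_aE_qE_b)$ with a fixed sum $a+b$ are orthonormal under the uniform average over $q$.
- **Flip statistics.** Let a channel $\sum\chi_{ab}E_a\,\cdot\,E_b$ act on a uniformly random $Z$-basis state, and measure in the same basis. The flip pattern is distributed as the $x$-part of a label drawn with probabilities $\chi_{aa}$. The $X$ basis gives the $z$-part.

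**Lemma 3 (Product Pauli windows give the strings and the cumulants).** *Let $\eta\in(0,1)$. Using $O_r\big((M/\eta)^{O(K^3)}\log(1/\delta)\big)$ shots, each with at most $K$ windows and duration at most $1$, one obtains the following with probability at least $1-\delta$.*

1. *A set $\widehat S\subseteq S^+$ such that $|\kappa(w)|\le\eta$ whenever $|w|\le K$ and $w$ contains a string outside $\widehat S$.*
2. *Estimates with $|\widehat\kappa(w)-\kappa(w)|\le\eta$ for all words over $\widehat S$ of length at most $K$.*
3. *A Lindbladian $\widehat{\mathcal L}$ with labels in $\widehat S$ and $\|\widehat{\mathcal L}-\mathcal L\|_\diamond\le6M^4\eta$.*

*Proof.* Expand in the system's Pauli basis:

$$\mathcal G=\sum_{a,b}(E_a\,\cdot\,E_b)\otimes G_{ab},\qquad e^{t\mathcal G}=\sum_{a,b}(E_a\,\cdot\,E_b)\otimes\Phi_{ab}(t).$$

Phase orthogonality gives

$$\Phi_{ab}(t)(X)=\mathbb E_q\,\overline{\gamma_{a,b}(q)}\;2^{-n}\operatorname{Tr}_{\rm sys}\!\big[E_{q+a+b}\,e^{t\mathcal G}(E_q\otimes X)\big].\tag{S4}$$

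The same formula extracts the components of any joint map. It shows that their induced trace norms are at most the diamond norm of that map. For label sequences of length $k\le K$, define

$$g(\mathbf a,\mathbf b)=\operatorname{Tr}[G_{a_kb_k}\cdots G_{a_1b_1}\sigma],\qquad \chi_{\mathbf a\mathbf b}(\mathbf t)=\operatorname{Tr}[\Phi_{a_kb_k}(t_k)\cdots\Phi_{a_1b_1}(t_1)\sigma].$$

*Estimating one value.* In window $i$, draw $q_i$ uniformly and prepare a uniformly random element of a product eigenbasis of $E_{q_i}$. Evolve for time $t_i$ and measure $E_{q_i+a_i+b_i}$. Multiply together all prepared eigenvalues, all outcomes and all phases $\overline{\gamma_{a_i,b_i}(q_i)}$. By Eq. (S4), this variable of modulus one has mean $\chi_{\mathbf a\mathbf b}(\mathbf t)$.

Let $\eta_0\le\eta$ be fixed below, and put $\tau=\eta_0/(6K\Gamma^{K+1})$. The map $(e^{\tau\mathcal G}-\mathrm{id})/\tau$ has diamond norm at most $\Gamma$ and is within $\Gamma^2\tau$ of $\mathcal G$. Telescoping over the windows gives

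$$\Big|g(\mathbf a,\mathbf b)-\tau^{-k}\sum_{\mathbf t\in\{0,\tau\}^k}(-1)^{\#\{i:\,t_i=0\}}\chi_{\mathbf a\mathbf b}(\mathbf t)\Big|\le k\Gamma^{k+1}\tau\le\eta_0/6.\tag{S5}$$

By Hoeffding's inequality, $O_r(\tau^{-2K}\eta_0^{-2}\log(1/\delta'))$ shots estimate $g(\mathbf a,\mathbf b)$ to error $\eta_0/3$, with failure probability $\delta'$.

*Finding the labels.* Call a nonzero label *heavy* if it occurs in some $(\mathbf a,\mathbf b)$ with $|g(\mathbf a,\mathbf b)|\ge\eta_0$. Only labels in $S^+\cup\{0\}$ occur in a nonzero $G_{ab}$, so at most $M^2$ labels are heavy.

Regard each window as acting on a fresh register. Then $\chi(\mathbf t)$ is the Pauli process matrix of a channel on $nk$ qubits, so it is positive semidefinite with unit trace. If $|g(\mathbf a,\mathbf b)|\ge\eta_0$, Eq. (S5) gives a $\mathbf t$ with $|\chi_{\mathbf a\mathbf b}(\mathbf t)|\ge(\tau/2)^K\eta_0/2$. Both $\chi_{\mathbf a\mathbf a}(\mathbf t)$ and $\chi_{\mathbf b\mathbf b}(\mathbf t)$ are then at least $p_*=(\tau/2)^{2K}\eta_0^2/4$.

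For each $k$, each $\mathbf t\in\{0,\tau\}^k$ and each of the two bases, collect $O(p_*^{-1}\log(M/\delta))$ flip patterns. Keep those of empirical frequency at least $p_*/2$. By a Chernoff bound, with probability at least $1-\delta/2$, the kept patterns contain the $x$- and $z$-part of every heavy label as $n$-bit blocks. Pairing all kept $x$-blocks with all kept $z$-blocks gives a list of $O_r(p_*^{-2})$ labels.

Estimate $g$ to error $\eta_0/3$ on all sequences formed from this list and $0$, with total failure probability $\delta/2$. Let $\widehat S$ consist of the nonzero labels occurring in a sequence with $|\widehat g|>\eta_0/2$. Then $\widehat S\subseteq S^+$, and $\widehat S$ contains every heavy label.

*Reading off the answer.* Write $\mathcal L=\sum\ell_{ab}E_a\,\cdot\,E_b$. For nonzero $s,u,v$,

$$G_{00}=\ell_{00}+R_\circ,\quad G_{s0}=\ell_{s0}-iR_{s^L},\quad G_{0s}=\ell_{0s}+iR_{s^R},\quad G_{uv}=A_{uv}.$$

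Centering gives $g(a,b)=\ell_{ab}$ at length one. Thus $A_{uv}=g(u,v)$ and $h_s=(g(0,s)-g(s,0))/2i$ are known to error $\eta_0$, where entries with a label outside $\widehat S$ are set to zero. Take the real part of $\widehat h$ and the Hermitian part of $\widehat A$. Add $M^2\eta_0$ to the diagonal of $\widehat A$ on $\widehat S$, which makes it positive semidefinite. The diamond-norm error is at most $(2M^2+4M^4)\eta_0$, proving item 3.

Cumulants of length one are zero. Scalar shifts of the letters change $\log F$ only by a linear function. So for $|w|\ge2$, $\kappa(w)$ equals a known phase times the right side of Eq. (S2) with $g$ in place of $f$. Since $|g|\le\Gamma^k$, substituting $\widehat g$ causes an error $O_r(\Gamma^K\eta_0)$.

If $w$ contains a string outside $\widehat S$, every term of that sum has a factor of modulus below $\eta_0$. Hence $|\kappa(w)|=O_r(\Gamma^K\eta_0)$. Taking $\eta_0$ to be a sufficiently small multiple of $\eta\Gamma^{-K}$ proves items 1 and 2. There are $O_r(p_*^{-4K})$ estimated sequences, which gives the shot count. ∎

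## III. Unique factorization of two-level baths

Fix a string $s$. A centered defect is *active* at $s$ if $\operatorname{Tr}[B_s\rho(p)]$ is not identically zero. Equivalently, some moment ending at $s$ is nonzero.

Write each defect in a basis where $B_s=\operatorname{diag}(b,b+\Delta)$ with $\Delta\ge0$. Let $(p,\lambda)$ denote the path $p$ followed by the step $(s^L,\lambda)$. Then

$$F(p,\lambda)=e^{\lambda b}\big(\rho_{00}(p)+\rho_{11}(p)e^{\lambda\Delta}\big).\tag{S6}$$

An active defect has $\Delta>0$, $\rho_{00}\not\equiv0$ and $\rho_{11}\not\equiv0$. Otherwise $\operatorname{Tr}[B_s\rho(p)]$ would be a constant multiple of $F(p)$, and centering would force that constant to be zero.

### A. A population ratio determines a defect

**Lemma 4 (Rigidity).** *Suppose two centered defects are active at $s$, with $\Delta=\Delta'$ and*

$$\rho_{00}(p)\rho'_{11}(p)=\rho_{11}(p)\rho'_{00}(p)\quad\text{for all paths }p.\tag{S7}$$

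*Then they are equivalent.*

*Proof.* Fix a letter $\alpha$ and a path $p$ at which the four diagonal entries are nonzero. Append the steps $(s^L,\lambda)(s^R,\nu)$, and put $y=e^{\lambda\Delta}$ and $z=e^{\nu\Delta}$. Up to an overall factor for each defect, this multiplies $\rho_{ab}$ and $\rho'_{ab}$ by $y^az^b$, for $a,b\in\{0,1\}$.

Next append $(\alpha,x)$, and take the logarithmic derivative of Eq. (S7) at $x=0$. This gives $D_0=D_1$, where

$$D_i=\frac{(R'_\alpha\rho')_{ii}}{\rho'_{ii}}-\frac{(R_\alpha\rho)_{ii}}{\rho_{ii}}$$

is evaluated on the rescaled matrices.

The function $D_0$ is a combination of $1,y,z,yz$. The function $D_1$ is a combination of $1,y^{-1},z^{-1},(yz)^{-1}$. They agree for all nonzero $y,z$, so both equal the constant term of $D_0$. That term is

$$c_\alpha=\big(R'_\alpha(|0\rangle\langle0|)\big)_{00}-\big(R_\alpha(|0\rangle\langle0|)\big)_{00},$$

which does not depend on $p$.

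Set $y=z=1$, and let $\Lambda=\rho'_{00}/\rho_{00}=\rho'_{11}/\rho_{11}$. Then $(R'_\alpha\rho')_{ii}=\Lambda[(R_\alpha\rho)_{ii}+c_\alpha\rho_{ii}]$ and $F'=\Lambda F$. Summing over $i$ and multiplying by $F$ gives

$$F\operatorname{Tr}(R'_\alpha\rho')-F'\operatorname{Tr}(R_\alpha\rho)=c_\alpha FF'.$$

This holds wherever $\rho_{00}\rho_{11}\rho'_{00}\rho'_{11}\ne0$, and hence on all paths by Lemma 1(i). On the empty path the left side vanishes, because first moments are zero. So $c_\alpha=0$.

It follows that, near $x=0$, the ratio $F'/F$ does not depend on the last variable of any path. Induction on the length gives $F'=F$ near $x=0$, and so all moments agree. ∎

### B. The zero closest to the real axis belongs to one defect

The factorization of exponential polynomials is classical [20], but binomial factors are not unique: $1-e^{2\lambda}=(1-e^\lambda)(1+e^\lambda)$. Positivity removes this ambiguity.

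**Lemma 5 (The cumulants ending at a string determine its defects).** *Suppose two finite baths of centered defects satisfy $\kappa(ws^L)=\kappa'(ws^L)$ for all $w$. Then their defects active at $s$ can be matched in equivalent pairs.*

*Proof.* For an inactive defect, $F_j(p,\lambda)$ does not depend on $\lambda$. Such defects contribute nothing to the hypothesis, and we discard them.

The hypothesis says that $\partial_\lambda\log F(p,\lambda)=\partial_\lambda\log F'(p,\lambda)$ near the origin. Integrating in $\lambda$ and continuing analytically gives

$$F(p,\lambda)F'(p)=F'(p,\lambda)F(p).\tag{S8}$$

Suppose some defect remains. Choose one with the largest $\Delta$ in the two baths together. By symmetry it is defect $j$ of the first bath.

Let $p$ be a positive path with $\rho_{j,00}\rho_{j,11}\ne0$. By Eq. (S6), $F_j(p,\lambda)$ vanishes at

$$\lambda_0=\frac{\log(\rho_{j,00}/\rho_{j,11})+i\pi}{\Delta_j}.$$

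Since $F(p)>0$, Eq. (S8) gives $F'_l(p,\lambda_0)=0$ for some $l$. The diagonal entries of $\rho'_l(p)$ are nonnegative with a positive sum. Hence both are positive, and $\operatorname{Im}\lambda_0=\pi/\Delta_j$ is an odd multiple of $\pi/\Delta'_l$. Maximality of $\Delta_j$ forces $\Delta'_l=\Delta_j$. The real part of $\lambda_0$ then shows that the two population ratios agree at $p$.

Consequently the path function

$$\rho_{j,00}\,\rho_{j,11}\prod_{l:\,\Delta'_l=\Delta_j}\big(\rho_{j,00}\rho'_{l,11}-\rho_{j,11}\rho'_{l,00}\big)$$

vanishes on every positive path. By Lemma 1, one of its factors vanishes identically. It is not one of the first two, because $j$ is active. Lemma 4 therefore gives an $l$ equivalent to $j$.

Cumulants are additive, so removing this pair preserves the hypothesis. Repeat until no defect remains. ∎

**Proof of Theorem 2.** Letting $\tau\to0$ in Eq. (S5), for arbitrary $k$, shows that the two devices have the same values of $g$. As in the proof of Lemma 3, they then have the same $\mathcal L$ and the same cumulants. Any nontrivial equivalence class of defects is active at some string. Lemma 5 at that string shows that the class has the same multiplicity in both baths. ∎

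### C. A robust version at finite order

For defects on a set $Q$ of strings, with words taken over $Q$, define

$$\operatorname{dist}(\theta,\theta')=\max_{|w|\le7}|f(w)-f'(w)|,\qquad \operatorname{act}_s(\theta)=\max_{|w|\le7,\ w\text{ ends at }s}|f(w)|.$$

**Lemma 6 (Approximate cumulants determine approximate defects).** *There are constants $C_r$ and $N_r=2^{O(r^3)}$ with the following property. Let $s\in Q$ and $|Q|\le7(r+1)$. Suppose two $r$-tuples of normalized defects on $Q$ satisfy*

$$|\kappa(ws^L)-\kappa'(ws^L)|\le3\eta\quad\text{for all words $w$ over $Q$ with }|w|\le K-1 .$$

*Put $\zeta=C_r\eta^{1/N_r}$. After reordering the second tuple, each pair $(\theta_j,\theta'_j)$ satisfies at least one of the following.*

- *It is **close**: $\operatorname{dist}(\theta_j,\theta_j')\le\zeta$.*
- *It is **faint**: $\operatorname{act}_s(\theta_j)\le\zeta$ and $\operatorname{act}_s(\theta'_j)\le\zeta$.*

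*Proof.* The pairs of tuples form a compact semialgebraic set in $O(r^2)$ real variables. It is described by conditions of bounded degree. Let $\varphi$ be the largest cumulant difference in the hypothesis, and let

$$\psi=\min_\pi\max_j\ \min\Big\{\operatorname{dist}(\theta_j,\theta'_{\pi(j)}),\ \max\big(\operatorname{act}_s\theta_j,\operatorname{act}_s\theta'_{\pi(j)}\big)\Big\},$$

where $\pi$ runs over permutations. Both functions are continuous, and their graphs have quantifier-free descriptions of degree $O(K)$. By Fact C, it suffices to show that $\varphi=0$ implies $\psi=0$.

Consider the path function

$$W(p)=\operatorname{Tr}\Big[\Big(\sum_jB_{s,j}-\sum_jB'_{s,j}\Big)\bigotimes_j\rho_j(p)\otimes\bigotimes_j\rho'_j(p)\Big].$$

Near the origin,

$$W(p)=F(p)F'(p)\,\partial_\lambda\big[\log F(p,\lambda)-\log F'(p,\lambda)\big]_{\lambda=0}.$$

If $\varphi=0$, the Leibniz rule gives $\partial_{x_1}\cdots\partial_{x_k}W|_{x=0}=0$ for every word of length $k\le K-1$.

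These derivatives have the form in Fact A. The underlying space consists of the operators on $2r$ qubits and has dimension $16^r=K$. Hence $W\equiv0$, and all cumulants ending in $s^L$ agree.

Lemma 5 now matches the active defects with $\operatorname{dist}=0$. The remaining defects have $\operatorname{act}_s=0$ and can be matched arbitrarily. Thus $\psi=0$. ∎

## IV. Defect learning

Throughout this section we condition on the success of Lemma 3. We let $\zeta=C_r\eta^{1/N_r}$ and $\zeta_1=4(r+1)\zeta$, and we assume $\zeta_1\le1$. Every net search below takes place in a parameter set of dimension $O(r^2)$ that depends only on $r$. Moments and cumulants of bounded order are Lipschitz on these sets, so the searches take polynomial time.

### A. Gluing local fits

Let $\mathcal W$ be the set of nonempty words over $\widehat S$ of length at most $7$ whose last letter is not $\circ$. The *table* of defect $j$ is $(f_j(w))_{w\in\mathcal W}$.

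**Lemma 7 (Local fits give one table per defect).** *In polynomial time one can compute a list of tables with the following property. They correspond to distinct true defects, and each is entrywise within $\zeta_1$ of the table of its defect. The tables of all remaining defects are entrywise within $\zeta_1$ of zero.*

*Proof.* A *query* consists of a word $w_0\in\mathcal W$ and a set $J\subseteq\mathcal W$ with $w_0\in J$ and $|J|\le r+1$. Let $w_0$ end at $s$, and let $Q$ be the set of strings occurring in $J$. Then $|Q|\le7(r+1)$.

To answer the query, search a net for $r$ normalized defects on $Q$ whose cumulants ending in $s^L$, of length at most $K$, are within $2\eta$ of $\widehat\kappa$. The search succeeds. Indeed, by Eq. (S3), the true defects coupled to $s$, restricted to $Q$ and padded with uncoupled ones, match to within $\eta$. Lemma 6 applies to this true tuple and the returned one.

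*Rounding.* For each $w\in\mathcal W$, make the query $(w,\{w\})$. Draw closed discs of radius $2\zeta$ around $0$ and around the $r$ returned values of $f(w)$. Round each connected component of their union to one of its points, choosing $0$ for the component that contains $0$. Rounding moves a point by at most $\zeta_1$.

Every true value $f_j(w)$ lies within $\zeta$ of one of the centers. This follows from Lemma 6 if $j$ is coupled to the last string of $w$, and otherwise the value is $0$. So every number within $\zeta$ of $f_j(w)$ rounds to the same value as $f_j(w)$. Call this value $\bar f_j(w)$.

Let $\mathcal N(w_0)$ be the multiset of rounded tables with $\bar f_j(w_0)\ne0$. It has at most $r$ elements. In a query $(w_0,J)$, both members of a faint pair round to zero at $w_0$. The two members of a close pair round to the same values on all of $J$. Keeping the returned defects that do not round to zero at $w_0$ therefore gives *exactly* the restriction of $\mathcal N(w_0)$ to $J$, with multiplicities.

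*Reconstruction.* We use the greedy argument behind Bondy's theorem [21]. Fix $w_0$ with $\mathcal N(w_0)$ nonempty, and start with $J=\{w_0\}$. Whenever adding some word to $J$ increases the number of distinct restrictions, add it. This happens at most $r-1$ times, so every query has size at most $r+1$.

When the process stops, two tables in $\mathcal N(w_0)$ that agree on $J$ agree everywhere. The queries $(w_0,J\cup\{w\})$ for $w\in\mathcal W$ then give all their entries.

Fix an order on $\mathcal W$. From $\mathcal N(w_0)$, keep the tables whose first nonzero entry is at $w_0$. As $w_0$ varies, this lists every nonzero rounded table with its correct multiplicity. The total number of queries is $O(r|\mathcal W|^2)$. ∎

### B. From a table to a physical defect

**Lemma 8 (Every approximate table has a physical fit).** *Let $\bar f$ be within $\zeta_1$ of the table of a normalized defect. In polynomial time one can find a centered defect on $\widehat S$, with $\|\widehat B_s\|_\infty\le3$ and $\|\widehat{\mathcal D}\|_\diamond\le1$, whose table is within $5\cdot3^7\zeta_1$ of $\bar f$.*

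*Proof.* Loop over triples $(s_1,s_2,s_3)\in\widehat S^3$, and perform two searches for each.

1. Search a net for a normalized defect with three couplings $\tilde B_1,\tilde B_2,\tilde B_3$ whose table is within $2\zeta_1$ of $\bar f$ on the corresponding words in $s_1,s_2,s_3$.
2. For each $s\in\widehat S$ separately, search a grid for $c_s\in[-1,1]^3$ such that

$$\Big|\bar f(u\,s^Xv)-\sum_{i=1}^3c_{s,i}\,\bar f(u\,s_i^Xv)\Big|\le5\zeta_1\tag{S9}$$

for both $X\in\{L,R\}$ and all words $u\,s^Xv\in\mathcal W$.

The centered couplings of the true defect lie in a real three-dimensional space. For the anchors given by Fact B, the true parameters pass the first test with error $\zeta_1$ and the second with error $4\zeta_1$. So both searches succeed for some triple.

For any successful triple, output the fitted state and generator, together with $\widehat B_s=\sum_ic_{s,i}\tilde B_i$. Given $w\in\mathcal W$, use Eq. (S9) to replace its non-idle letters by anchor letters, one position at a time. The accumulated error is at most $5\zeta_1(1+3+\dots+3^6)$.

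The resulting combination of anchor words has total weight at most $3^7$. Replacing $\bar f$ by the fitted moments in it costs at most $2\cdot3^7\zeta_1$. By multilinearity, the result is $\widehat f(w)$. The two errors sum to less than $5\cdot3^7\zeta_1$. ∎

## V. The complete reconstruction protocol and guarantee

**Proof of Theorem 1.** Run Lemmas 3, 7 and 8, and output $\widehat{\mathcal L}$ with the fitted defects. Set $\widehat B_{s,j}=0$ for $s\notin\widehat S$. For the analysis, pair each true defect that received no table with an uncoupled defect. By Lemmas 7 and 8, paired defects agree to within $O(\zeta_1)$ on all words over $\widehat S$ of length at most $7$.

It remains to treat a word $w$ of length at most $7$ that contains a string outside $\widehat S$. Its fitted moments are zero, and we claim that $|f_j(w)|\le\zeta$ for every $j$. We may assume that $w$ ends at some string $s$ and that $B_{s,j}\ne0$, since otherwise $f_j(w)=0$.

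Let $Q$ be the set of strings in $w$. Compare the true defects coupled to $s$ with the same defects after deleting their couplings outside $\widehat S$, padding both tuples to length $r$. By Eq. (S3) and item 1 of Lemma 3, the hypothesis of Lemma 6 holds. If $j$ is in a faint pair, the claim is immediate. If it is in a close pair, its partner has moment zero at $w$, and the claim again follows.

Lemma 2 now applies on the string set $S^+$, with $m\le rM$ and $\xi=O(\zeta_1)$. It gives

$$d_T\le6M^4T\eta+O_r\big(M^3T\,\eta^{c_0/N_r}\big).$$

Take $\eta$ to be a sufficiently small $r$-dependent multiple of $(\varepsilon/M^4T)^{N_r/c_0}$. Then $\zeta_1\le1$ and $d_T\le\varepsilon$.

All experiments occur in Lemma 3, so the shot exponent is $O(K^3N_r)=2^{O(r^3)}$. Processing the shots costs an additional factor $O_r(n)$. The remaining stages take $O_r\big(n(M/\eta)^{O(r^2)}\big)$ operations. ∎

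## VI. Lower bounds

### A. One defect defeats uninterrupted experiments

We hide a password in a Ramsey experiment on the defect, scheduled by a dissipative clock in the spirit of Ref. [22].

**Proof of Theorem 3.** *The family.* The system consists of $k$ password qubits, a flag qubit $\mathrm f$, and a binary-encoded clock with positions $0,\dots,2k+2$. We can take $k=n-O(\log n)$, leaving any spare qubits idle. Let $P_\ell$ project onto clock position $\ell$, and let $\Pi_j^b$ project password qubit $j$ onto the value $b$.

The defect $\mathrm d$ starts in $|0\rangle$. For $z\in\{0,1\}^k$, set

$$H_z=\tfrac12P_0\,Y_{\rm d}+\sum_{j=1}^k(P_{2j-1}-P_{2j})\,\Pi_j^{1-z_j}\,|1\rangle\langle1|_{\rm d}+\tfrac12P_{2k+1}\,Y_{\rm f}X_{\rm d}.$$

The jump operators are $|\ell+1\rangle\langle\ell|$ for $0\le\ell\le2k+1$, with one modification. For $1\le j\le k$, the jump into position $2j-1$ is replaced by the two operators $|2j-1\rangle\langle2j-2|\,\Pi_j^b$, with $b=0,1$.

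Every string involved is a clock string times $I$, some $Z_j$, or $Y_{\rm f}$. Hence $M=O(k^3)$. The couplings are centered. We have $\|H_z\|_\infty\le1$, and the jump operators are traceless with $\sum L^\dagger L\preceq I$. The defect-only part of $H_z$ has norm at most $1/2$. So the device is normalized.

*The channels are far apart.* Let $\Phi^z_t$ be the system channel. Start with clock $0$, password $x$ and flag $|0\rangle$. The clock stays at successive positions for independent unit-rate exponential times $\tau_0,\dots,\tau_{2k+1}$. The defect reaches position $2k+1$ in the state

$$\cos\tfrac{\tau_0}2\,|0\rangle+e^{-i\phi}\sin\tfrac{\tau_0}2\,|1\rangle,\qquad\phi=\sum_{j:\,x_j\ne z_j}(\tau_{2j-1}-\tau_{2j}).\tag{S10}$$

After the clock halts, $\langle X_{\rm f}\rangle=\sin\tau_0\cos\phi\sin\tau_{2k+1}$. Its mean is $\frac14\,2^{-|x\oplus z|}$, where $|\cdot|$ is the Hamming weight.

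By Markov's inequality, the clock has halted at $T=200(k+1)$ with probability at least $0.99$. At that time, therefore, $\langle X_{\rm f}\rangle\ge0.23$ if $x=z$, and $\langle X_{\rm f}\rangle\le0.145$ otherwise. It follows that $\|\Phi_T^z-\Phi_T^{z'}\|_\diamond\ge0.085$ for $z\ne z'$. An estimate with error $1/25$ determines $z$.

*One shot reveals almost nothing.* Take an arbitrary input, possibly entangled with an ancilla, and an arbitrary time $t$. Expand the evolution in jump trajectories. The evolution between jumps is block diagonal in the clock and password. There are three kinds of trajectories.

1. There is no jump, or the first jump leaves a position $\ell\ge1$. On positions $1,\dots,2k$ the defect is then in $|0\rangle$, which the $z$-dependent terms annihilate.
2. The first jump leaves position $0$, and position $2k+1$ is not reached. Each password bit is projected before its term acts. So $z$ enters only through a unitary on the defect, which disappears under the partial trace.
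3. The first jump leaves position $0$, and position $2k+1$ is reached. The input is projected onto clock $0$ and some password $x$, and the defect arrives in the state (S10). The later evolution is a channel independent of $z$.

Define $\Phi_t^*$ by replacing the state (S10) with its diagonal part in the third kind of trajectory. This is a channel, and it does not depend on $z$.

To bound $\Phi_t^z-\Phi_t^*$, condition on $\tau_0$ and on the sums $u_j=\tau_{2j-1}+\tau_{2j}$. These determine the arrival time at position $2k+1$. Given them, the differences $\tau_{2j-1}-\tau_{2j}$ are independent and uniform on $[-u_j,u_j]$. The averaged off-diagonal part of (S10) thus has trace norm at most $\prod_{j:\,x_j\ne z_j}|\sin u_j|/u_j$.

This bound is nonnegative, so we may drop the constraint that the arrival time is at most $t$. The $u_j$ are then independent with density $ue^{-u}$, and each factor has mean

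$$\beta=\int_0^\infty|\sin u|\,e^{-u}\,du=\tfrac12\coth\tfrac\pi2<0.55 .$$

Let $p_x$ be the weight of the input $\rho$ on clock $0$ and password $x$. For uniform $z$ and any $\rho$ independent of $z$,

$$\mathbb E_z\big\|(\Phi_t^z-\Phi_t^*)\otimes\mathrm{id}\,(\rho)\big\|_1\le\sum_xp_x\,\mathbb E_z\beta^{|x\oplus z|}\le\Big(\frac{1+\beta}2\Big)^k\le0.78^k.\tag{S11}$$

*Many shots.* We use the hybrid argument [23]. In a protocol with $N$ shots, let the first $i$ shots use $\Phi^*$ and the rest use $\Phi^z$. Consecutive hybrids differ in one shot, whose input and classically chosen time are independent of $z$.

By Eq. (S11), the final states of the two extreme hybrids differ by at most $0.78^kN$ in trace norm, on average over $z$. With $\Phi^*$ in every shot, $z$ is guessed with probability $2^{-k}$. Hence $2/3\le2^{-k}+0.78^kN/2$, and $N=2^{\Omega(n)}$. ∎

### B. The exponent must grow with the overlap

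**Proposition 1 (Short shots pay a power of $T$).** *For each $r$ there is an $\varepsilon_r>0$ with the following property. Any protocol whose shots last at most $1$, and which learns devices of overlap $r$ to $d_T\le\varepsilon_r$ with probability $2/3$, needs $\Omega_r(T^{2r})$ shots. This holds for one system qubit and with arbitrary control.*

*Proof.* Take a monic polynomial of degree $r$ with distinct roots $b_j^2\in(0,1)$. Change its constant term slightly, and call the new roots $b_j'^2\in(0,1)$. By Newton's identities, the first $r-1$ power sums of the two sets of roots agree.

Let $\mathcal L=0$, $\mathcal D_j=0$ and $\sigma_j=I/2$. Couple the string $Z$ to defect $j$ through $(b_j/T)Z$. The system then evolves under $\omega Z$, where $\omega=\sum_j\pm b_j/T$ is a static random field. The fields for $b$ and $b'$ have equal moments up to order $2r-1$.

The $2r$-th derivative in $\omega$ of any shot of duration at most $1$ has diamond norm at most $2^{2r}$. By Taylor's theorem, one shot distinguishes the two devices by $O_r(T^{-2r})$, and $N$ shots by at most $N$ times this.

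On the other hand, the Ramsey signals $\prod_j\cos(2b_jt/T)$ and $\prod_j\cos(2b'_jt/T)$ are different analytic functions of $t/T$. Indeed, the smallest positive zero identifies the largest $|b_j|$, and that factor can be removed and the step repeated. So the signals differ at some $t\le T$ by a positive constant independent of $T$. Take $\varepsilon_r$ to be a third of this constant. ∎
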